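\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{assumptions}{Assumptions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate,1]{label=(\textsc{\alph*})}

\title[Large deviations and refreshment for the Bouncy Particle Sampler]{Large Deviations of Unbounded Averages and the Choice of Refreshment Rate for the Bouncy Particle Sampler}
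\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For many light-tailed targets the Bouncy Particle Sampler is geometrically ergodic with any constant refreshment rate. We show that the growth of this rate nevertheless determines the tail of the Monte Carlo error. We work in dimension $d\ge2$, from an initial law of bounded density with respect to equilibrium. The potential grows like $|x|^\beta$ and the refreshment rate like $|x|^a$, where $0\le a\le 2\beta-2$, subject to regularity and curvature conditions. Put $b=\min\{a,2\beta-2-a\}$. For a function growing like $|x|^p$, $p>0$, the probability that a run of length $T$ overestimates its mean by a fixed amount is exponentially small if and only if $p\le b$. Otherwise its logarithm is of order $-T^{\beta/(\beta+p-b)}$. When $a<\min\{\beta-1,p\}$ we find the exact logarithmic asymptotics at every scale between the central limit theorem and the law of large numbers. For instance, with constant rate $\lambda$, the mean of a standard Gaussian coordinate is overestimated by $\delta$ with probability $\exp\{-(\frac32+o(1))(\lambda\delta T)^{2/3}\}$. The proofs rest on a formula for the rate at which the process leaves the tails. This rate is largest when the refreshment rate is a certain dimension-dependent multiple of the norm of the gradient of the potential.
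\end{abstract}

\maketitle

\section{Introduction}
Let $\bar\pi(\mathrm{d}x)\propto\re^{-U(x)}\rd x$ be a probability measure on $\R^d$, $d\ge2$. The Bouncy Particle Sampler (\textsf{BPS}) \cite{PW,BVD} estimates $\bar\pi(g)$ by the average $T^{-1}\int_0^Tg(X_t)\rd t$ along a piecewise linear path. The path is reflected at random times off the level sets of $U$, and its direction is resampled at a \emph{refreshment rate} $\lambda$ chosen by the user.

Deligiannidis, Bouchard-C\^ot\'e and Doucet \cite{DBD} proved geometric ergodicity and a Central Limit Theorem (CLT) for this scheme. For tails thinner than Gaussian they let $\lambda$ grow with the position, arguing that the process would otherwise make long excursions in the tails. Durmus, Guillin and Monmarch\'e \cite{DGM} asked whether this modification is really needed, and showed that any constant rate gives geometric ergodicity for a large class of thin-tailed targets. Exponential convergence in $L^2$ also holds for both constant and growing rates \cite{ADNR}. These qualitative properties therefore do not distinguish between the two algorithms.

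We show that the error probabilities do, as soon as $g$ grows like a power, which is the case when one estimates a mean or a variance. The reason is that a particle whose velocity is nearly tangent to a distant convex level set glides along it until the next refreshment. If $\lambda\ll|\nabla U|$, reaching a distant point $x$ and staying near it for a time $D$ has probability about $\exp\{-U(x)-\lambda(x)D\}$, and it adds $g(x)D$ to the integral. Unless $\lambda$ grows as fast as $g$, one such excursion produces an error of order one at a cost sublinear in $T$.

Our results concern potentials, rates and functions of power growth satisfying the regularity and curvature assumptions of Section~\ref{sec:main}, and initial laws of bounded density. We compute the rate at which \textsf{BPS} leaves the tails and optimise it over $\lambda$. We give a necessary and sufficient condition for exponential concentration, and the exact exponent of $T$ when it fails. If moreover $\lambda\ll|\nabla U|$, we obtain the sharp constant and the range in which the Gaussian approximation is valid on the logarithmic scale. This last regime includes standard \textsf{BPS} on superlinear potentials and the modified algorithm of \cite{DBD}.

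Bernstein inequalities for \textsf{BPS} with bounded $g$ are proved in \cite{BRB}. Large deviations of the empirical measure at speed $T$ are studied in \cite{BNS} for the one-dimensional \textsf{Zig-Zag} process and in \cite{PDMP} for more general piecewise deterministic processes. Drift conditions that control unbounded functionals at speed $T$ are developed in \cite{KM}. Sublinear speeds caused by one excursion are known for one-dimensional diffusions \cite{NT,BBLZ}, and the variational formula in Theorem~\ref{thm:sharp} has the form found for independent summands in \cite{Nag,BKLP}. The typical behaviour of \textsf{BPS} far from the mode, including the effect of large refreshment rates, is analysed in \cite{ABKR}.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:aux} contains upper and lower bounds on the time spent in the tails, from which the theorems are deduced in Section~\ref{sec:proofs}.

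\section{Background and notation}\label{sec:background}
Let $\psi$ be the uniform law on $\Sp$ and $\pi=\bar\pi\otimes\psi$. We write $\|\cdot\|_q$ for the norm of $L^q(\pi)$ and for the corresponding operator norm, and we also regard $\pi$ as the projection onto constants. Positive constants $c,C$ may change from line to line. A continuous function $f$ on $\R^d$ has \emph{order} $p$ and \emph{profile} $f_\infty$ if $r^{-p}f(r\omega)\to f_\infty(\omega)$ as $r\to\infty$, uniformly in $\omega\in\Sp$. Profiles are extended to $\R^d\setminus\{0\}$ by homogeneity.

\subsection{The Bouncy Particle Sampler}
Let $U\ge0$ be $C^2$, and let $\lambda:\R^d\to(0,\infty)$ be locally Lipschitz, and $C^1$ outside a ball. Put
\[
G=|\nabla U(x)|,\qquad w=\langle\nabla U(x),v\rangle,\qquad f^\sharp(x,v)=f\big(x,v-2w\nabla U(x)/G^2\big),
\]
with $f^\sharp=f$ where $G=0$. \textsf{BPS} is the process $Z_t=(X_t,V_t)$ on $\R^d\times\Sp$ with generator
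\[
\mathcal Lf=\langle v,\nabla_xf\rangle+\mathcal Jf,\qquad \mathcal Jf=w_+(f^\sharp-f)+\lambda\,(\psi(f)-f),
\]
where $\psi(f)$ is the average over $v$ at fixed $x$. The two kinds of jump are called bounces and refreshments. We denote the semigroup by $P^t$, the refreshment times by $\tau_1<\tau_2<\cdots$, and the exit time of $X$ from a set $B$ by $\zeta(B)$. A \emph{flight} is the path between two refreshments. For locally bounded $W$ let
\[
P^t_Wf(x,v)=\E^{x,v}\Big[\re^{\int_0^tW(X_u)\rd u}f(Z_t)\Big].
\]

\subsection{Minorisation and time reversal}
By \cite[Lemma~2]{DBD}, if $B$ is a ball and $t_0$ is large enough, then for some $c>0$
\begin{equation}\label{eq:minor}
P^{t_0}((x,v),\cdot)\ge c\,\pi(\cdot\mid B\times\Sp),\qquad x\in B .
\end{equation}

Under $\P^\pi$ the law of the path on $[0,t]$ is unchanged if time and velocities are both reversed; see \cite{AL}. Indeed, fix the times and types of the events. The map from the initial state and the newly drawn velocities to the final state and the discarded velocities preserves $\mathrm{d}x\otimes\psi\otimes\dots\otimes\psi$. The path has density proportional to $\exp\{-U(X_0)-\int_0^t(w_++\lambda)\}\prod|w|\prod\lambda$, the products being over bounces and refreshments respectively. This is unchanged by reversal because $U(X_t)-U(X_0)=\int_0^t(w_+-w_-)$. In particular $\pi$ is invariant. By \eqref{eq:minor} the skeleton chains are irreducible and aperiodic, so $\nu P^t\to\pi$ in total variation whenever $\nu\ll\pi$.

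Let $\E^x$ refer to the initial law $\delta_x\otimes\psi$. For bounded $k\ge0$ the operator $\cK f(x)=\E^x[k(\tau_1)f(X_{\tau_1})]$ is self-adjoint on $L^2(\lambda\bar\pi)$, since
\[
\langle h,\cK f\rangle_{\lambda\bar\pi}=\int_0^\infty k(t)\,\E^\pi\big[(\lambda h)(X_0)(\lambda f)(X_t);\tau_1>t\big]\rd t .
\]
If $f$ vanishes outside $E$ and $\Gamma>0$, Jensen's inequality for the spectral measure gives, for even $n$,
\begin{equation}\label{eq:rayleigh}
\langle f,\cK f\rangle_{\lambda\bar\pi}\ge\Gamma\langle f,f\rangle_{\lambda\bar\pi}
\quad\Longrightarrow\quad
\langle f,(\one_E\cK\one_E)^nf\rangle_{\lambda\bar\pi}\ge\Gamma^n\langle f,f\rangle_{\lambda\bar\pi}.
\end{equation}

\section{Main results}\label{sec:main}
The following conditions are in force throughout.

\begin{assumptions}
Let $\beta\ge1$ and $0\le a\le2(\beta-1)$. The initial law $\nu$ has a bounded density with respect to $\pi$, and:
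\begin{itemize}
\item[(A1)] $U$ and $\lambda$ have orders $\beta$ and $a$, with strictly positive profiles.
\item[(A2)] $\|\nabla^2U(x)\|=O(|x|^{\beta-2})$ and $|\nabla\lambda(x)|=O(|x|^{a-1})$ as $|x|\to\infty$.
\item[(A3)] If $a<\beta-1$, then for each $\omega$ in a dense set $\Omega\subset\Sp$ there are a unit vector $e\perp\nabla U_\infty(\omega)$ and an open cone around $\omega$ in which, for large $|x|$, $U$ is $C^3$ and
\[
\langle e,\nabla^2U(x)e\rangle\ge c|x|^{\beta-2},\qquad\|\nabla^3U(x)\|\le C|x|^{\beta-3}.
\]
The constants may depend on $\omega$. If $a\ge\beta-1$ we put $\Omega=\Sp$.
\end{itemize}
\end{assumptions}

By (A2), $r^{-\beta}U(r\,\cdot)\to U_\infty$ in $C^1$ on annuli. Hence $\langle x,\nabla U(x)\rangle\sim\beta U(x)$, and $G$ has order $\beta-1$ with a positive profile. Condition (A3) asks for one direction of positive curvature on the level sets, so $U$ need not be convex.

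\subsection{The tail rate}
Where $G>0$, define the \emph{tail rate} $\kappa(x)$ as the unique solution in $(0,\lambda(x))$ of
\begin{equation}\label{eq:kappa}
\kappa=\lambda\int\Big(\frac{w}{2(\lambda-\kappa)+|w|}\Big)^2\psi(\mathrm{d}v),
\end{equation}
and put $\kappa=0$ elsewhere. Lemma~\ref{lem:kappa} shows that $\kappa=G\,k_d(\lambda/G)$ for a continuous positive function $k_d$, with $k_d(s)\sim s$ as $s\to0$ and $k_d(s)\sim1/(4ds)$ as $s\to\infty$. Thus $\kappa$ has order
\[
b:=\min\{a,\,2\beta-2-a\}\ge0
\]
with a positive profile, and $\kappa\sim\lambda$ when $a<\beta-1$.

\begin{theorem}\label{thm:rate}
We have $\|P^t-\pi\|_2\le C\re^{-ct}$. Moreover
\[
\E^\pi\exp\Big\{\theta\int_0^{\zeta(\{|x|>R\})}\kappa(X_t)\rd t\Big\}
\]
is finite for all large $R$ if $\theta<1$, and infinite for every $R$ if $\theta>1$.
\end{theorem}

Let $s_d$ be a maximiser of $k_d$. Then $\kappa\le k_d(s_d)G$ for every refreshment rate, with equality where
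\begin{equation}\label{eq:optimal}
\lambda(x)=s_d\,|\nabla U(x)| .
\end{equation}
Numerically, $s_3\approx0.19$ and $k_3(s_3)\approx0.082$.

\subsection{A criterion for exponential concentration}
From now on $g:\R^d\to\R$ has order $p>0$, and $g_\infty$ is positive somewhere. Put
\[
S_T=\int_0^T\big[g(X_t)-\bar\pi(g)\big]\rd t,\qquad
\gamma=\max_{\Sp}\frac{g_\infty}{\kappa_\infty\,U_\infty^{(p-b)/\beta}},
\]
and, for $p>b$,
\[
\alpha=\frac{\beta}{\beta+p-b}\in(0,1),\qquad c_g=\frac{1}{\gamma^{\alpha}\alpha^{\alpha}(1-\alpha)^{1-\alpha}} .
\]

\begin{theorem}\label{thm:dichotomy}\leavevmode
\begin{enumerate}
\item If $p\le b$, then for each $\delta>0$ there are $c,C$ such that $\P^\nu(|S_T|\ge\delta T)\le C\re^{-cT}$.
\item If $p>b$, then for each $\delta>0$ there are $c,C$ such that, for large $T$,
\[
\re^{-CT^\alpha}\le\P^\nu(S_T\ge\delta T)\le\re^{-cT^\alpha}.
\]
\item If $p=b$, then $\displaystyle\lim_{\delta\to\infty}\limsup_{T\to\infty}\frac1{\delta T}\log\P^\nu(S_T\ge\delta T)=-\frac1\gamma$.
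\end{enumerate}
\end{theorem}

Since $b\le\beta-1$, with equality only for $a=\beta-1$, both too little and too much refreshment are harmful; see Table~\ref{table}. For $p=\beta-1$, part (\textsc{c}) shows that using \eqref{eq:optimal} outside a ball gives the best limit $-1/\gamma$ for all $g$ at once.

\begin{table}[ht]
\begin{tabular}{lccc}
\toprule
Refreshment rate in the tails & Exponential iff & Otherwise $\alpha=$ & Sharp constant\\
\midrule
constant & never & $\beta/(\beta+p)$ & Thm.~\ref{thm:sharp} if $\beta>1$\\
$\lambda_0+|\nabla U|/|x|^{\epsilon}$, as in \cite{DBD} & $p\le\beta-1-\epsilon$ & $\beta/(p+1+\epsilon)$ & Thm.~\ref{thm:sharp}\\
$s|\nabla U|$ & $p\le\beta-1$ & $\beta/(p+1)$ & not determined\\
$|\nabla U|\,|x|^{\epsilon}$ & $p\le\beta-1-\epsilon$ & $\beta/(p+1+\epsilon)$ & not determined\\
\bottomrule
\end{tabular}
\medskip
\caption{Decay of $\P^\nu(S_T\ge\delta T)$ for $g$ of order $p>0$. Here $0<\epsilon\le\beta-1$.}\label{table}
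\end{table}

\subsection{Sharp asymptotics}
Let $\sigma^2=\lim T^{-1}\E^\pi S_T^2$ be the variance in the CLT. By Lemma~\ref{lem:gap} it is finite and positive.

\begin{theorem}\label{thm:sharp}
Let $a<\beta-1$ and $p>a$. If $u=u_T$ satisfies $u/\sqrt T\to\infty$ and $u=O(T)$, then
\begin{equation}\label{eq:sharp}
-\log\P^\nu(S_T\ge u)\sim I_T:=\min_{0\le y\le u}\Big\{\frac{(u-y)^2}{2\sigma^2T}+c_g\,y^\alpha\Big\}.
\end{equation}
In particular $-\log\P^\nu(S_T\ge\delta T)\sim c_g(\delta T)^\alpha$ for each $\delta>0$.
\end{theorem}

We have $I_T\sim u^2/(2\sigma^2T)$ for $u\ll T^{1/(2-\alpha)}$ and $I_T\sim c_gu^\alpha$ for $u\gg T^{1/(2-\alpha)}$. The Gaussian approximation therefore breaks down at the scale $T^{1/(2-\alpha)}$.

\begin{example}[Gaussian targets and logistic regression]
Let $\lambda$ be constant and $\bar\pi=\mathcal N(0,\Sigma)$. Then
\[
-\log\P^\nu(S_T\ge\delta T)\sim
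\begin{cases}
\frac32\big(\lambda\delta T/\sqrt{\Sigma_{11}}\big)^{2/3},&g(x)=x_1,\\[2pt]
\big(2\lambda\delta T/\Sigma_{11}\big)^{1/2},&g(x)=x_1^2 .
\end{cases}
\]
The same formulas hold for the posterior of a logistic regression with prior $\mathcal N(0,\Sigma)$. Indeed, the negative log-likelihood is convex and Lipschitz with bounded Hessian, and its third derivatives decay exponentially in closed cones avoiding finitely many hyperplanes. With $\lambda=1+s_d|\nabla U|$, the error probability for $g(x)=x_1$ becomes exponentially small.
\end{example}

\begin{example}[Thick tails]
Let $U=(1+|x|^2)^{\beta_0/2}$ with $0<\beta_0<1$. Following \cite{JG,DBD}, substitute $x=h(y)$, where $h$ is a smooth isotropic diffeomorphism equal to $|y|^{k-1}y$ for large $|y|$ and $k\beta_0>1$, and run \textsf{BPS} in $y$. The assumptions hold with $\beta=k\beta_0$, and $g\circ h$ has order $kp$. With the rate \eqref{eq:optimal}, concentration is exponential if and only if $p\le\beta_0-1/k$. Otherwise $\alpha=\beta_0/(p+1/k)$. For $p>\beta_0$ this tends, as $k\to\infty$, to the exponent $\beta_0/p$ of independent sampling \cite{Nag}.
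\end{example}

\begin{remark}
The rule \eqref{eq:optimal} optimises the tail rate. We do not claim that it minimises $\sigma^2$ or maximises the spectral gap, which also depend on the bulk of the target.
\end{remark}

\section{Auxiliary results}\label{sec:aux}
Write $\mu=\lambda-\kappa$.

\begin{lemma}\label{lem:kappa}
Equation \eqref{eq:kappa} has a unique solution in $(0,\lambda)$, and $\mu=\lambda\,m(G/\lambda)$ for a $C^1$ function $m:[0,\infty)\to(0,1]$ with $m(0)=1$. We have $\kappa\sim\lambda$ as $G/\lambda\to\infty$ and $\kappa\sim G^2/(4d\lambda)$ as $G/\lambda\to0$.
\end{lemma}

\begin{proof}
Since $(\mu+|w|/2)^2-\mu(\mu+|w|)=w^2/4$, for $\mu>0$ equation \eqref{eq:kappa} is equivalent to
\begin{equation}\label{eq:dispersion}
\lambda\int\frac{\mu+|w|}{(\mu+|w|/2)^2}\,\psi(\mathrm{d}v)=1 .
\end{equation}
The left side has a strictly negative derivative in $\mu$. If $G>0$ it is less than $1$ at $\mu=\lambda$, and it diverges as $\mu\downarrow0$ because $\psi(1/|v_1|)=\infty$ for $d\ge2$. Homogeneity and the implicit function theorem give the first two claims. The asymptotics follow from \eqref{eq:kappa} by dominated convergence, using $\psi(w^2)=G^2/d$.
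\end{proof}

\subsection{Upper bounds}
Define the positive $C^1$ function $\varphi$, and the Lyapunov function $\cV$, by
\[
\varphi(u)=\begin{cases}(1-u/2)^{-1},&u\le0,\\(1+3u/2)(1+u/2)^{-2},&u\ge0,\end{cases}
\qquad\quad \cV=\re^{U/2}\varphi(w/\mu).
\]
With $\varphi_0=\varphi(-|w|/\mu)$ and $\varphi_1=\varphi(|w|/\mu)$ we have
\begin{equation}\label{eq:eigen}
(\mu+|w|/2)\varphi_0=\mu,\qquad(\mu+|w|/2)\varphi_1=\mu+|w|\varphi_0,\qquad\lambda\,\psi(\varphi(\pm w/\mu))=\mu,
\end{equation}
the last identity being \eqref{eq:dispersion}. Substituting in the generator gives
\begin{equation}\label{eq:lyap}
\mathcal L\cV=-\tilde\kappa\cV,\qquad\tilde\kappa=\kappa-\langle v,\nabla_x\log\varphi(w/\mu)\rangle .
\end{equation}
The form of $\cV$, namely $\re^{U/2}$ times a function of $w$, is that of the Lyapunov function in \cite{DBD}. Here $\varphi$ is chosen to make $\cV$ an exact eigenfunction when $U$ is linear and $\lambda$ is constant; compare the dispersion relations in \cite{BC}.

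If $a\ge\beta-1$, then in the tails $\mu\asymp\lambda$, $\kappa\asymp G^2/\lambda$, $w/\mu$ is bounded and $|\nabla\mu|=O(\lambda/|x|)$. Hence
\begin{equation}\label{eq:slow}
\cV\asymp\re^{U/2},\qquad|\nabla_x\log\varphi(\pm w/\mu)|=O\big(G/(\lambda|x|)\big)=o(\kappa).
\end{equation}
For $a<\beta-1$ this can fail, and we use an $L^q$ estimate instead. As in hypocoercivity \cite{DMS}, it is proved in an equivalent norm.

\begin{lemma}\label{lem:FK}
Let $0<\theta<1$. Let $q=2$ or, if $a<\beta-1$, let $q\in(1,\infty)$ be arbitrary. There are $C_0$ and a closed centred ball $B_0$, outside which $\kappa\ge c$, such that $W=\theta\kappa-C_0\one_{B_0}$ satisfies $\|P_W^t\|_q\le3$ for all $t\ge0$.
\end{lemma}

\begin{proof}
By monotone convergence it suffices to consider $f_t=P^t_Wf_0$ with $f_0\ge0$ bounded and compactly supported. As the speed is one, $f_t$ has the same properties, locally uniformly in $t$. Conditioning on the first event shows that $t\mapsto f_t(x-tv,v)$ is locally Lipschitz, with derivative $(\mathcal Jf_t+Wf_t)(x-tv,v)$. Let $\rho(x,v)>0$ be bounded and locally Lipschitz. By translation invariance of Lebesgue measure, for almost every $t$ and with $f=f_t$,
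\[
\frac{\mathrm d}{\mathrm dt}\int\rho f_t^q\rd\pi=\int\Psi\rd\bar\pi,\qquad
\Psi(x)=\psi\Big((w\rho-\langle v,\nabla_x\rho\rangle)f^q+q\rho f^{q-1}(\mathcal Jf+Wf)\Big).
\]
We choose $\rho$ with $\sup\rho/\inf\rho\le3^q$ so that $\Psi\le0$ everywhere.

\emph{Case $a\ge\beta-1$.} Let $\varphi^\pm=\varphi(\pm w/\mu)$ and $\rho=\varphi^-/\varphi^+\in[1/3,3]$. Write $f=\varphi^+h$, so that $\rho f^2=\varphi_0\varphi_1h^2$. From $2hh'\le h^2+h'^2$ and \eqref{eq:eigen},
\[
2\psi(w_+\rho ff^\sharp)\le\psi(|w|\varphi_0^2h^2),\qquad
2\lambda\psi(\rho f)\psi(f)\le\mu\,\psi\big((\varphi_0+\varphi_1)h^2\big).
\]
The first two identities in \eqref{eq:eigen} give $|w|\varphi_0^2+\mu(\varphi_0+\varphi_1)=(2\mu+|w|)\varphi_0\varphi_1$. Since $w-2w_+=-|w|$, we obtain
\[
\Psi\le\psi\big([2W-2\kappa-\langle v,\nabla_x\log\rho\rangle]\,\rho f^2\big).
\]
By \eqref{eq:slow} this is nonpositive if $B_0$, and then $C_0$, are large.

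\emph{Case $a<\beta-1$.} Let $\xi=w/G$. For a constant $K$ to be chosen, let $\rho=1-K(\lambda/G)\xi$ for large $|x|$, with the second term cut off on a ball so that $\rho\in[1/2,3/2]$. Write
\[
qf^{q-1}(f'-f)=f'^q-f^q-\cD(f',f).
\]
By convexity and Young's inequality, $\cD\ge0$ and $\cD(f',f)\ge c_qf^q-C_qf'^q$. As reflection preserves $\psi$,
\begin{align*}
\Psi={}&\psi\Big(\big[w_-(\rho^\sharp-\rho)+\lambda(\psi(\rho)-\rho)-\langle v,\nabla_x\rho\rangle+q\rho W\big]f^q\Big)\\
&-\psi\big(\rho w_+\cD(f^\sharp,f)\big)-\lambda\iint\rho(x,v)\,\cD\big(f(x,v'),f(x,v)\big)\,\psi(\mathrm{d}v)\psi(\mathrm{d}v').
\end{align*}
For large $|x|$ we have $w_-(\rho^\sharp-\rho)=-2K\lambda\xi_-^2$, $\rho\to1$ and $\nabla_x\rho=o(\lambda)$. Also $W\le\theta\lambda$ and $\rho w_+\ge(K\lambda/C_q)\xi_+^2$. Using $\psi(\xi_+^2(f^\sharp)^q)=\psi(\xi_-^2f^q)$, and putting $c_q'=\min\{1,c_q/C_q\}$, we get
\[
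\Psi/\lambda\le-c_q'K\psi(\xi^2f^q)+q\,\psi(f^{q-1})\psi(f)-q(1-\theta-o(1))\psi(f^q).
\]
By H\"older's inequality, for any $\eps>0$,
\[
\psi(f^{q-1})\psi(f)\le\psi(f^q)^{1-1/q}\Big[\psi(|\xi|\le\eps)^{1-1/q}\psi(f^q)^{1/q}+\eps^{-2/q}\psi(\xi^2f^q)^{1/q}\Big].
\]
For small $\eps$ this is at most $\frac{1-\theta}2\psi(f^q)+C\psi(\xi^2f^q)$, where $C$ depends only on $d,q,\theta$. With $K=qC/c_q'$ we obtain $\Psi\le0$ outside a ball $B_0$. On $B_0$ we discard the terms in $\cD$ and take $C_0$ large.
\end{proof}

\begin{lemma}\label{lem:gap}
For each $q\in(1,\infty)$ we have $\|P^t-\pi\|_q\le C\re^{-ct}$. Moreover $0<\sigma^2<\infty$.
\end{lemma}

\begin{proof}
Let $O_t$ be the time spent in $B_0$ up to time $t$. Lemma~\ref{lem:FK} with $q=2$ and $\theta=1/2$ gives $\|\E^{\cdot}[\re^{-CO_t}f(Z_t)]\|_2\le3\re^{-ct}\|f\|_2$. Apply the usual splitting construction to \eqref{eq:minor}, making an attempt whenever the process is in $B_0$ and a time $t_0$ has passed since the previous attempt. This gives a time $\chi$ such that $Z_\chi$ is independent of $\chi$ and has law $\pi_0=\pi(\cdot\mid B_0\times\Sp)$. From any starting point, $\P(\chi>t,O_t\ge L)\le\eps_L:=(1-c)^{L/t_0-1}$.

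Let $\pi(f)=0$ and $\|f\|_2=1$. Split $P^{2t}f$ according to the events $\{\chi\le t\}$, $\{\chi>t,O_t\ge L\}$ and $\{\chi>t,O_t<L\}$, and use Cauchy--Schwarz on the second. This gives
\[
\|P^{2t}f\|_2\le\sup_{u\ge t}\Big\|\frac{\mathrm{d}(\pi_0P^u)}{\mathrm{d}\pi}-1\Big\|_2+\eps_L^{1/2}+3\re^{CL-ct}.
\]
The densities are uniformly bounded and tend to $1$ in $L^1$, so the first term tends to zero. Taking $L$ and then $t$ large gives $\|P^{2t}-\pi\|_2<1$. This proves the claim for $q=2$, and other $q$ follow by interpolation with $L^1$ and $L^\infty$.

Consequently $\hat g=\int_0^\infty(P^t-\pi)g\rd t\in L^2(\pi)$, and under $\P^\pi$ the martingale $\hat g(Z_t)-\hat g(Z_0)+S_t$ has variance $t\sigma^2<\infty$. Suppose that it vanishes. Comparing paths with no event and paths whose only event is one refreshment, we find that $\hat g(x,v)=\hat g(x,v')$ almost everywhere. Time reversal then changes the sign of $\hat g(Z_t)-\hat g(Z_0)$ and preserves $S_t$. So $S_t=0$ and $g$ is constant, a contradiction.
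\end{proof}

\subsection{Lower bounds}
In the next two lemmas $\omega\in\Omega$ is fixed, $x_0=R\omega$ with $R\to\infty$, and $\lambda_0=\lambda(x_0)$, $\kappa_0=\kappa(x_0)$.

\begin{lemma}[Gliding]\label{lem:glide}
Let $a<\beta-1$ and $\ell=\log^2R$. For a suitable constant $C_1$ put
\[
E=\{x:|x-x_0|\le\ell+1,\ |U(x)-U(x_0)|\le C_1\log R\},
\]
and let $\nu_E$ be the normalised restriction of $\lambda\bar\pi$ to $E$. Then $\nu_E$ has Lebesgue density at most $R^C$. Starting from $\nu_E\otimes\psi$, the probability that the first $n$ flights all have durations in $[\ell-1,\ell]$ and end in $E$ is at least $\exp\{-(1+o(1))\lambda_0n\ell\}$, uniformly in even $n$.
\end{lemma}

\begin{proof}
By (A3) there are unit vectors $e_0\perp\nabla U(x_0)$ with $h_*:=\langle e_0,\nabla^2U(x_0)e_0\rangle\asymp R^{\beta-2}$. Run the process without refreshment from $(x,v)$, where $|x-x_0|,|v-e_0|\le R^{-\beta-1}$. We claim that it stays in $E$ during $[0,\ell]$ with probability at least $1/2$.

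Let $w_t=\langle\nabla U(X_t),V_t\rangle$ and $h_t=\langle V_t,\nabla^2U(X_t)V_t\rangle$. Between bounces $\dot U=w$ and $\dot w=h$. At a bounce $w$ changes sign and $V$ jumps by $2|w|/G$. Let $w_*=K(h_*\log R)^{1/2}$ with $K$ a large constant. Initially $|w_0|=O(R^{-2})=o(w_*)$ and $h_0\sim h_*$. Stop at time $\ell$, or when $w_t=w_*$, or when $|h_t-h_*|\ge h_*/2$, whichever comes first.

Up to and including the stopping time we have $|w_t|\le w_*$, and the jumps of $w$ have total size
\[
\int_0^th_u\rd u-(w_t-w_0)\le2h_*\ell+2w_*.
\]
Dividing by $G\asymp R^{\beta-1}$ shows that $V$ has total variation $O(\ell R^{-1/2})$. By (A2) and (A3), $h$ then has total variation $O(h_*\ell R^{-1/2})$. So the third stopping condition is never met.

Each time $w$ reaches $w_*/2$, the conditional probability that it goes on to $w_*$ without a bounce is at most
\[
\exp\Big\{-\int_{w_*/2}^{w_*}\frac{w\rd w}{2h_*}\Big\}=R^{-3K^2/16}.
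\]
Successive visits to $w_*/2$ are at least $w_*/(2h_*)$ apart, so there are at most $R^\beta$ of them. For large $K$ we therefore reach time $\ell$ with probability at least $1/2$.

On this event $U-w^2/(2h)$ varies only through $h$, and its total variation is $O(w_*^2h_*^{-1}\ell R^{-1/2})=o(1)$. Since $w^2/(2h)\le K^2\log R$, the claim holds with $C_1=K^2+1$.

The set $E$ contains the ball of radius $R^{-\beta-1}$ about $x_0$, and the density of $\lambda\bar\pi$ varies on $E$ by a factor at most $R^C$. This gives the density bound, and shows that the starting points used above have $\nu_E\otimes\psi$-mass at least $R^{-C}$. Given the path without refreshment, $\tau_1\in[\ell-1,\ell]$ with probability at least $c\exp\{-(1+o(1))\lambda_0\ell\}$. As $\lambda_0\ell\gg\log R$, we may apply \eqref{eq:rayleigh} with $k=\one_{[\ell-1,\ell]}$, $f=\one_E$ and $\Gamma=\exp\{-(1+o(1))\lambda_0\ell\}$.
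\end{proof}

\begin{lemma}\label{lem:stay}
Let $\eps>0$ be small. For large $R$ there is a closed ball $B$ about $x_0$, of radius at most $\eps R$, such that
\begin{equation}\label{eq:diverge}
\E^\pi\exp\{(1+\eps)\kappa_0\,\zeta(B)\}=\infty .
\end{equation}
If $a\ge\beta-1$, then also $\P^\pi(\zeta(B)>D)\ge\re^{-C\kappa_0D}$ for all $D\ge R^{\beta-b}$.
\end{lemma}

\begin{proof}
For $a<\beta-1$ take the radius $3\ell$ and use Lemma~\ref{lem:glide}, together with $\kappa_0\sim\lambda_0$.

Let $a\ge\beta-1$. By \eqref{eq:slow} and the continuity of $\kappa_\infty$, we can take the radius to be $2\ell$, where $\ell$ now denotes a small fixed multiple of $R$, so that $|\tilde\kappa-\kappa_0|\le\eps\kappa_0/2$ on $B\times\Sp$. Let $E$ be the concentric ball of radius $\ell$, and let $H=\psi(\cV)=\re^{U/2}\mu/\lambda$. Let $\cK_s$ be the operator $\cK$ with $k(t)=\re^{st}\one_{\{t\le\ell\}}$, where $s=0$ or $s=s_1:=(1+\eps)\kappa_0$.

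For $x\in E$, tilt $\P^x$ by $\cV(Z_t)\exp\{\int_0^t\tilde\kappa\}/H(x)$, $t\le\ell$, which is a martingale by \eqref{eq:lyap}. Under the tilted law, with expectation $\tilde\E$, refreshments have intensity $\lambda H/\cV\in[c\lambda_0,C\lambda_0]$, where $c,C$ do not depend on $\eps$. Averaging over the velocity drawn at $\tau_1$ gives
\[
\frac{\cK_sH(x)}{H(x)}=\tilde\E\Big[\re^{\int_0^{\tau_1}(s-\tilde\kappa)};\tau_1\le\ell\Big]\ge
\begin{cases}1+c\eps\kappa_0/\lambda_0,&s=s_1,\\ \re^{-C\kappa_0/\lambda_0},&s=0.\end{cases}
\]
Here we used that $\{\tau_1>\ell\}$ has tilted probability at most $\re^{-c\lambda_0\ell}=o(\kappa_0/\lambda_0)$.

Let $\chi(x)=(1-|x-x_0|/\ell)_+$ and $f=\chi H$. By self-adjointness,
\[
\langle f,\cK_sf\rangle_{\lambda\bar\pi}=\langle\chi^2H,\cK_sH\rangle_{\lambda\bar\pi}-\frac12\iint(\chi(x)-\chi(y))^2H(x)H(y)\,\cK_s(x,\mathrm{d}y)\lambda(x)\bar\pi(\mathrm{d}x).
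\]
The integrand vanishes unless $x$ or $y$ lies in $E$. The measure $H^2\lambda\bar\pi$ is comparable to $\lambda_0\rd x$ on $E$. By symmetry, the subtracted term is therefore at most
\[
C\ell^{-2}\sup_{x\in E}\tilde\E\big[\tau_1^2\re^{2\eps\kappa_0\tau_1};\tau_1\le\ell\big]\,\langle f,f\rangle_{\lambda\bar\pi}\le C(\ell\lambda_0)^{-2}\langle f,f\rangle_{\lambda\bar\pi},
\]
because $\eps$ is small and $\kappa_0\le\lambda_0$. Now $(\ell\lambda_0)^{-2}=o(\kappa_0/\lambda_0)$, since $\kappa_0\lambda_0R^2\asymp R^{2\beta}$. So \eqref{eq:rayleigh} applies, with $\Gamma>1$ for $s=s_1$ and with $\Gamma=\re^{-C\kappa_0/\lambda_0}$ for $s=0$. As $f\le\re^{CR^\beta}$, it yields
\[
\E^\pi\big[\re^{s\tau_n};\zeta(B)\ge\tau_n\big]\ge\re^{-CR^\beta}\Gamma^n,\qquad n\text{ even}.
\]
The case $s=s_1$ gives \eqref{eq:diverge}. The case $s=0$ and the Poisson tail bound give
\[
\P^\pi(\zeta(B)>D)\ge\re^{-CR^\beta-Cn\kappa_0/\lambda_0}-(C\lambda_0D/n)^n .
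\]
We have $R^\beta\le C\kappa_0D\le C\lambda_0D$. If $n\sim L\lambda_0D$ with $L$ a large constant, the second term is at most half the first, and the claim follows.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:rate}}
The first claim is in Lemma~\ref{lem:gap}. Let $0<\theta<\theta'<1$, and take $W$ and $B_0$ from Lemma~\ref{lem:FK} for $\theta'$ and $q=2$. If $B_0\subset\{|x|\le R\}$, the expectation in the theorem equals
\[
1+\theta\int_0^\infty\E^\pi\Big[\kappa(X_t)\re^{\theta\int_0^t\kappa};\zeta(\{|x|>R\})>t\Big]\rd t\le1+\int_0^\infty\re^{-c(\theta'-\theta)t}\|P_W^t\kappa\|_2\rd t<\infty .
\]
If $\theta>1$, take the ball $B$ of Lemma~\ref{lem:stay} far from the origin, with $\eps$ so small that $\theta\kappa\ge(1+\eps)\kappa_0$ on $B$, and use \eqref{eq:diverge}.\qed

\subsection{Separating the bulk from the tails}
For $r>0$ let $g_r=g\one_{\{|x|\le r\}}-\bar\pi(g\one_{\{|x|\le r\}})$, and put
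\[
A_T=\int_0^Tg_r(X_t)\rd t,\qquad F_T=\int_0^T(g\one_{\{|x|>r\}})(X_t)\rd t,\qquad Y_T=\int_0^T(\kappa\one_{\{|x|>r\}})(X_t)\rd t .
\]
Let $\mathcal E_T$ be the event that $|X_t|\le r$ for all $t\le T$. Fix $\theta\in(0,1)$ and an exponent $q$ allowed in Lemma~\ref{lem:FK}. For a block length $\Delta$ define
\[
Qf=\E^\cdot[\re^{sA_\Delta}f(Z_\Delta)],\qquad Q_-f=\E^\cdot[\re^{sA_\Delta}f(Z_\Delta);\mathcal E_\Delta],\qquad Q_+f=\E^\cdot[\re^{sA_\Delta+\theta Y_\Delta}f(Z_\Delta)].
\]

Let $s_*=c/(\Delta(1+\|g_r\|_\infty))$ with $c$ small. For large $\Delta$ and complex $|s|\le s_*$, Lemma~\ref{lem:gap} shows that $\|Q-\pi\|_q\le C\re^{-c\Delta}+2|s|\Delta\|g_r\|_\infty$ is small. Analytic perturbation theory, as in \cite{HH}, then gives
\begin{equation}\label{eq:spectral}
Q^k=\re^{k\Lambda(s)}\Pi_s+O(2^{-k}),\qquad\|\Pi_s-\pi\|_q+|\Lambda(s)|\le C\|Q-\pi\|_q,
\end{equation}
where $\Pi_s$ is a projection of rank one and $\Lambda$ is analytic. Since $k^{-1}\log\pi(Q^k1)\to\Lambda$ uniformly on the disc, $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=\Delta\sigma_r^2$, where $\sigma_r^2$ is the asymptotic variance of $g_r$. By Cauchy's estimate,
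\begin{equation}\label{eq:Lambda}
\Lambda(s)=\tfrac12\Delta\sigma_r^2s^2+O(|s/s_*|^3).
\end{equation}
By Lemma~\ref{lem:gap}, $\sigma_r^2\to\sigma^2$ as $r\to\infty$.

Take $W$ and $B_0$ from Lemma~\ref{lem:FK} for some $\theta'\in(\theta,1)$, and suppose that $r-\Delta$ exceeds the radius of $B_0$. The three operators differ only on paths that visit $\{|x|>r\}$. Such paths avoid $B_0$ during the whole block. Hence, for real $|s|\le s_*$,
\begin{equation}\label{eq:close}
\|Q_\pm-Q\|_q\le2\re^{-c(\theta'-\theta)\Delta}\|P_W^\Delta\|_q\le6\re^{-c\Delta}.
\end{equation}

Unless stated otherwise, we now take
\[
N=\lceil T/\log^2T\rceil,\quad\Delta=T/N,\quad r=\log^3T,\quad M_T=\max_{0\le k\le N}(U\one_{\{|x|>r-\Delta\}})(X_{k\Delta}).
\]
Then $S_T=A_T+F_T+o(1)$, with a deterministic error. Suppose that $p>b$. By the definition of $\gamma$, $g\le(\gamma+o(1))\kappa U^{(1-\alpha)/\alpha}$ as $|x|\to\infty$. Since $\Delta=o(r)$, we have $U(X_t)\le(1+o(1))M_T$ whenever $t\le T$ and $|X_t|>r$. Thus $F_T\le(\gamma+o(1))M_T^{(1-\alpha)/\alpha}Y_T$. The weighted inequality of arithmetic and geometric means gives, for every path,
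\begin{equation}\label{eq:AMGM}
M_T+Y_T\ge\Big(\frac{M_T}{1-\alpha}\Big)^{1-\alpha}\Big(\frac{Y_T}{\alpha}\Big)^\alpha\ge(c_g-o(1))\,(F_T)_+^\alpha .
\end{equation}
Only the highest level reached enters this bound, so we need no independence between excursions.

\begin{lemma}\label{lem:mgf}
Let $0<\theta<1$ and $\eta>0$, and let $s=s_T$ be real with $|s|\le T^{-\eta}$. Then $\E^\nu[\re^{sA_T};\mathcal E_T]$ and $\E^\nu\re^{sA_T+\theta Y_T}$ are both of the form
\[
(1+o(1))\exp\{\tfrac12Ts^2(\sigma^2+o(1))\}.
\]
If $a<\beta-1$, so is $\E^\nu\re^{sA_T+\theta(M_T+Y_T)}$.
\end{lemma}

\begin{proof}
As $1/s_*$ is at most a power of $\log T$, we have $\|Q-\pi\|_q\to0$, and \eqref{eq:Lambda} gives $N\Lambda(s)=\frac12Ts^2(\sigma^2+o(1))$. By \eqref{eq:spectral}, $\|Q^k\|_q\le C\re^{k\Lambda}$ and $\nu(Q^N1)=(1+o(1))\re^{N\Lambda}$. The bound in \eqref{eq:close} is $o(1/N)$. Expanding $(Q+(Q_\pm-Q))^k$ therefore shows that $\|Q_\pm^k-Q^k\|_q=o(\re^{k\Lambda})$, uniformly in $k\le N$. The first two expectations are $\nu(Q_-^N1)$ and $\nu(Q_+^N1)$, so they have the stated form.

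Let $a<\beta-1$ and $\Phi=\re^{\theta U}\one_{\{|x|>r-\Delta\}}$, so that $1\le\re^{\theta M_T}\le1+\sum_{k=0}^N\Phi(X_{k\Delta})$. Choose $q>2$ with $\theta q/(q-2)<1$, and let $q'$ be its conjugate exponent. The bounds above hold in both $L^q$ and $L^{q'}$. By H\"older's inequality,
\[
\E^\nu\big[\re^{sA_T+\theta Y_T}\Phi(X_{k\Delta})\big]=\nu\big(Q_+^k(\Phi\,Q_+^{N-k}1)\big)\le C\|Q_+^k\|_{q'}\|\Phi\|_{q/(q-2)}\|Q_+^{N-k}\|_q\le C\re^{N\Lambda-cr^\beta}.
\]
The sum over $k$ is $o(\re^{N\Lambda})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
Here $b=a$, $I_T\to\infty$ and $I_T=O(T^\alpha)$. Put $\eta=(1-\alpha)/3$.

\subsubsection*{Upper bound}
Fix $\theta<1$ and a large integer $k$. For large $T$, the event $\{S_T\ge u\}$ is covered by the $k+1$ events
\[
\{(F_T)_+\ge y,\ A_T\ge z\},\qquad y=ju/k,\quad z=(1-(j+2)/k)_+\,u,\quad 0\le j\le k,
\]
where the condition on $A_T$ is dropped if $z=0$. Take $s=\min\{z/(\sigma^2T),T^{-\eta}\}$. By \eqref{eq:AMGM}, Lemma~\ref{lem:mgf} and Markov's inequality, such an event has probability at most
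\[
2\exp\big\{-sz+\tfrac12Ts^2(\sigma^2+o(1))-\theta(c_g-o(1))y^\alpha\big\}.
\]
If $s=T^{-\eta}$, the exponent is at most $-cT^{1-2\eta}$, and $T^{1-2\eta}\gg I_T$. Otherwise it is at most
\[
-(\theta-o(1))\Big[\frac{z^2}{2\sigma^2T}+c_gy^\alpha\Big]\le-(\theta-o(1))(1-2/k)^2I_T,
\]
because $(1-2/k)u\le y+z\le u$. Let $T\to\infty$, and then $k\to\infty$ and $\theta\uparrow1$.

\subsubsection*{Lower bound}
Lemma~\ref{lem:mgf} and the G\"artner--Ellis theorem, applied conditionally on $\mathcal E_T$, give
\begin{equation}\label{eq:MD}
\P^{\nu'}(A_T\ge z,\ \mathcal E_T)\ge\exp\Big\{-(1+o(1))\frac{z^2}{2\sigma^2T}\Big\}\qquad\text{if }\sqrt T\ll z=O(T^{(1+\alpha)/2}),
\end{equation}
for any fixed initial law $\nu'$ of bounded density. Let $y$ attain the minimum in \eqref{eq:sharp}, and fix a small $\eps>0$. If $y\le\eps u$, then \eqref{eq:MD} with $z=u+1$ gives $-\log\P^\nu(S_T\ge u)\le(1+o(1))(1-\eps)^{-2}I_T$.

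Suppose that $y>\eps u$. Choose $\omega\in\Omega$ at which the ratio defining $\gamma$ is at least $\gamma/(1+\eps)$. Choose $x_0=R\omega$ and $D$ so that
\[
U(x_0)=(1-\alpha)c_gy^\alpha,\qquad\lambda_0D=(1+3\eps)\alpha c_gy^\alpha .
\]
Then $g(x_0)D\ge(1+\eps)y$ for large $T$, by the definition of $c_g$. Moreover
\[
y\asymp R^{\beta+p-a},\qquad r\ll R\ll D\asymp R^{\beta-a}\ll T .
\]
Let $E$ and $\ell$ be as in Lemma~\ref{lem:glide}, and let $n$ be the least even integer with $n(\ell-1)\ge D$. We prescribe four consecutive stages.

\emph{Ascent.} With probability bounded below, the first refreshment occurs before time $1$ at a point $x'$ of a fixed ball. We ask that the next flight have no bounce and end in $E$. Its endpoint $x$ has density
\[
\frac{\lambda(x)}{|\Sp|\,|x-x'|^{d-1}}\exp\Big\{-\int_{[x',x]}(w_++\lambda)\Big\}.
\]
Since $\langle x,\nabla U\rangle\sim\beta U$, the potential increases along every ray from $x'$ outside a fixed ball. So $\int w_+\le U(x)+C$, while $\int\lambda=O(R^{a+1})=o(R^\beta)$. The law of the endpoint thus dominates $\exp\{-U(x_0)-o(R^\beta)\}\,\nu_E$.

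\emph{Gliding.} The next $n$ flights are as in Lemma~\ref{lem:glide}. This has probability at least $\exp\{-(1+o(1))\lambda_0D\}$, and it adds $(1+o(1))g(x_0)D$ to $S$.

\emph{Descent.} The next flight goes straight to the unit ball. Now $\int w_+\le C$. So the law of the state after this flight dominates $\re^{-o(R^\beta)}\nu'$, where $\nu'=\pi(\cdot\mid|x|\le1)$.

\emph{Bulk.} During the following $T$ units of time, the event in \eqref{eq:MD} occurs with $z=u-y+\sqrt T\,I_T^{1/4}$.

The ascent and descent contribute $O(R^{p+1})=o(y)$ to $S$. The first three stages last at most $2D$. The part of the fourth stage that lies after time $T$ therefore contributes $O(Dr^p)=o(y)$. Hence $S_T\ge y+z\ge u$ on the prescribed event. By the strong Markov property, minus the logarithm of its probability is at most
\[
(1+o(1))\Big[U(x_0)+\lambda_0D+\frac{z^2}{2\sigma^2T}\Big]\le(1+3\eps+o(1))I_T .
\]
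Letting $\eps\downarrow0$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}
By \eqref{eq:minor}, for every large fixed ball $B'$ there are $t_0,c,C$ such that, for all $T$ and $u$,
\begin{equation}\label{eq:transfer}
\P^\nu(S_{T+t_0}\ge u-C)\ge c\,\P^\pi(X_0\in B',\ S_T\ge u).
\end{equation}

\subsubsection*{Part \textup{(\textsc{a})}}
In this part $\Delta$ and $r$ do not depend on $T$. For large $r$ we have $|F_T|\le C_2Y_T$, with $C_2$ independent of $r$. By \eqref{eq:close} with $s=0$ and $\theta=1/2$, we have $\|Q_+\|_2\le2$ when $\Delta$ and $r-\Delta$ are large. So $\E^\nu\re^{Y_T/2}\le C\,2^{T/\Delta}$. Taking $\Delta>12C_2/\delta$ makes $\P^\nu(|F_T|\ge\delta T/3)$ exponentially small. Enlarge $r$ so that $|\bar\pi(g\one_{\{|x|>r\}})|\le\delta/3$. By \eqref{eq:spectral} and \eqref{eq:Lambda}, $\E^\nu\re^{sA_T}\le C\re^{Cs^2T}$ for small $|s|$. Thus $\P^\nu(|A_T|\ge\delta T/3)$ is exponentially small as well.

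\subsubsection*{Part \textup{(\textsc{b})}}
By Theorem~\ref{thm:sharp} we may assume that $a\ge\beta-1$. If $S_T\ge\delta T$, then by \eqref{eq:AMGM} either $A_T\ge\delta T/3$, or $Y_T\ge cT^\alpha$, or $M_T\ge cT^\alpha$. Each of these events has probability at most $\re^{-cT^\alpha}$. For the first two this follows from Lemma~\ref{lem:mgf}, with $s=T^{-(1-\alpha)/3}$ and $s=0$ respectively. For the third it follows from stationarity and a union bound.

For the lower bound, take $\omega$ with $g_\infty(\omega)>0$, and let $R^{\beta+p-b}=T$, so that $R^\beta=T^\alpha$. Let $D=KR^{\beta-b}=o(T)$, where $K\ge1$ is a constant. Choose the ball $B$ of Lemma~\ref{lem:stay} so that $g-\bar\pi(g)\ge cR^p$ on it. Under $\P^\pi$, the process stays in $B$ during $[T/2,T/2+D]$ with probability at least $\re^{-CKT^\alpha}$. This interval then adds at least $cKT$ to $S_T$. Given the path on the interval, the future and the reversed past are independent \textsf{BPS} paths started in $\{|x|\le2R\}$.

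Let $B'$ be a large fixed closed ball. We claim that, from any such starting point and for $T/3\le t\le T$,
\begin{equation}\label{eq:return}
\P(S_t\ge-C_3T,\ X_t\in B')\ge c,
\end{equation}
where $C_3$ does not depend on $K$. By \eqref{eq:lyap} and \eqref{eq:slow}, $\cV(Z_t)\exp\{\frac12\int_0^t\kappa\}$ is a supermartingale until $X$ hits $B'$. By the maximal inequality, with probability at least $1/2$ we have $U(X_t)+\int_0^t\kappa\le CR^\beta$ up to that hitting time. On this event the hitting time is $O(R^\beta)=o(T)$. Before it, $|X_t|\le CR$, so that $|S_t|\le CR^{p-b}\int_0^t\kappa\le CT$. From then on, \eqref{eq:minor}, Lemma~\ref{lem:gap} and Chebyshev's inequality give \eqref{eq:return}.

Applying \eqref{eq:return} to both paths, we obtain
\[
\P^\pi\big(X_0\in B',\ S_T\ge(cK-2C_3)T\big)\ge c\,\re^{-CKT^\alpha}.
\]
It remains to take $K$ large and use \eqref{eq:transfer}.

\subsubsection*{Part \textup{(\textsc{c})}}
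Let $0<s<1/\gamma$, and take $W$ from Lemma~\ref{lem:FK} with $\theta\in(s\gamma,1)$ and $q=2$. Then $s(g-\bar\pi(g))\le W+C$. Hence $\P^\nu(S_T\ge\delta T)\le C\re^{(C-s\delta)T}$, with $C$ independent of $\delta$. This gives the upper bound.

Conversely, fix $\eps'>0$, and choose $\omega\in\Omega$ with $g_\infty(\omega)/\kappa_\infty(\omega)>\gamma/(1+\eps')$. For large $\delta$ choose $x_0=R\omega$ with $g(x_0)=(1+\eps')\delta$, so that $\kappa_0\le(1+\eps')^2\delta/\gamma$. If $\eps<\eps'$ is small enough, then $g-\bar\pi(g)\ge\delta+1$ on the ball $B$ of Lemma~\ref{lem:stay}. By \eqref{eq:diverge}, $\P^\pi(\zeta(B)>T)\ge\re^{-(1+\eps')\kappa_0T}$ for arbitrarily large $T$. Using \eqref{eq:transfer} with $B'\supset B$, we conclude that
\[
\limsup_{T\to\infty}\frac1{\delta T}\log\P^\nu(S_T\ge\delta T)\ge-\frac{(1+\eps')^3}{\gamma}.
\]
As $\eps'$ is arbitrary, the proof is complete.\qed

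\begin{thebibliography}{99}
\bibitem{ABKR} S.~Agrawal, J.~Bierkens, K.~Kamatani and G.~O. Roberts. Transient regime of piecewise deterministic Monte Carlo algorithms. arXiv:2509.16062, 2025.
\bibitem{ADNR} C.~Andrieu, A.~Durmus, N.~N\"usken and J.~Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31, 2021.
\bibitem{AL} C.~Andrieu and S.~Livingstone. Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Ann. Statist.} 49, 2021.
\bibitem{BBLZ} M.~Bazhba, J.~Blanchet, R.~J.~A. Laeven and B.~Zwart. Large deviations asymptotics for unbounded additive functionals of diffusion processes. arXiv:2202.10799, 2022.
\bibitem{BNS} J.~Bierkens, P.~Nyquist and M.~C. Schlottke. Large deviations for the empirical measure of the zig-zag process. \emph{Ann. Appl. Probab.} 31, 2021.
\bibitem{BRB} J.~Birrell and L.~Rey-Bellet. Concentration inequalities and performance guarantees for hypocoercive MCMC samplers. arXiv:1907.11973, 2019.
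\bibitem{BVD} A.~Bouchard-C\^ot\'e, S.~J. Vollmer and A.~Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem{BC} E.~Bouin and V.~Calvez. A kinetic eikonal equation. \emph{C. R. Math. Acad. Sci. Paris} 350, 2012.
\bibitem{BKLP} F.~Brosset, T.~Klein, A.~Lagnoux and P.~Petit. Large deviations at the transition for sums of Weibull-like random variables. \emph{S\'eminaire de Probabilit\'es LI}, Springer, 2022.
\bibitem{DBD} G.~Deligiannidis, A.~Bouchard-C\^ot\'e and A.~Doucet. Exponential ergodicity of the bouncy particle sampler. \emph{Ann. Statist.} 47, 2019. Numbering follows arXiv:1705.04579.
\bibitem{DMS} J.~Dolbeault, C.~Mouhot and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.
\bibitem{DGM} A.~Durmus, A.~Guillin and P.~Monmarch\'e. Geometric ergodicity of the bouncy particle sampler. \emph{Ann. Appl. Probab.} 30, 2020.
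\bibitem{HH} H.~Hennion and L.~Herv\'e. \emph{Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness}. Lecture Notes in Math. 1766, Springer, 2001.
\bibitem{JG} L.~T. Johnson and C.~J. Geyer. Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. \emph{Ann. Statist.} 40, 2012.
\bibitem{KM} I.~Kontoyiannis and S.~P. Meyn. Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes. \emph{Electron. J. Probab.} 10, 2005.
\bibitem{Nag} A.~V. Nagaev. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I and II. \emph{Theory Probab. Appl.} 14, 1969.
\bibitem{NT} D.~Nickelsen and H.~Touchette. Anomalous scaling of dynamical large deviations. \emph{Phys. Rev. Lett.} 121, 2018.
\bibitem{PW} E.~A.~J.~F. Peters and G.~de~With. Rejection-free Monte Carlo sampling for general potentials. \emph{Phys. Rev. E} 85, 2012.
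\bibitem{PDMP} On empirical-measure large deviations for piecewise deterministic Markov processes. Preprint, arXiv:2612.11541, 2026.
\end{thebibliography}

\end{document}
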